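# NON-ADAPTIVE AVERAGING IS OPTIMAL FOR DETERMINISTIC RELAXATION OF SMOOTH CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A relaxation minimizes a cost exactly over one of $p$ blocks of variables. Suppose that the cost is convex, that its gradient is $L$-Lipschitz, and that its initial level set lies within distance $R$ of a minimizer. We show that cyclic relaxation, with one fixed averaging step after each relaxation, has error $O(p\log^2p\cdot LR^2/N)$ after $N\ge p\ge2$ relaxations. The scheme stores two vectors and uses no cost values, derivatives or problem constants. We also show that no deterministic algorithm that sees only the solutions and optimal values of its subproblems has a better worst case order, whatever its memory, computation or adaptivity. The lower bound holds for $p\ge8$, $N\ge p^{12}$ and blocks of dimension at least $7N$, even when every subproblem has a unique solution. In that range, both logarithms are necessary.

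## I. INTRODUCTION

Write a point $z$ of $E^n$ as $(z^1,\dots,z^p)$, where the $p\ge2$ blocks $z^j$ are vectors, and consider the minimization of

$$v(z)=f(z)+\sum_{j=1}^p\varphi_j(z^j)$$

from an initial point $z_0$. Norms are Euclidean, and a function is called $L$-smooth if its gradient is $L$-Lipschitz.

**Hypothesis 1:**

(i) $f$ is convex and $L$-smooth on $E^n$.

(ii) Each $\varphi_j$ is closed, proper and convex, and $v(z_0)<\infty$.

(iii) $v$ has a minimizer $z_*$, and $\|z-z_*\|\le R$ whenever $v(z)\le v(z_0)$.

The terms $\varphi_j$ allow constraints on the blocks. We speak of the *smooth case* when they all vanish. Let $A_j(z)$ be the set of minimizers of $v$ among the points that agree with $z$ outside block $j$. It is non-empty when $v(z)\le v(z_0)$.

The following model contains the deterministic methods that reach $v$ only by solving these subproblems.

**Algorithm 1:** Let $z_0$ and a number $N$ of relaxations be given.

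Step 0: Set $t=1$.

Step 1: Choose an index $m(t)$ and a point $z_t$ by any deterministic rule based on the earlier answers.

Step 2: Receive a point $y_t$ in $A_{m(t)}(z_t)$ and the value $v(y_t)$.

Step 3: If $t<N$, let $t=t+1$ and go to Step 1; else, choose a point $\hat z$ by any deterministic rule and stop.

Cyclic relaxation, over-relaxation, averaged Jacobi iterations, Anderson extrapolation and the rule of maximal improvement all have this form.

Powell [14] showed that cyclic relaxation can jam on non-convex costs. Meyer proposed adaptive choices of $m(t)$ as a remedy [9]. He then showed that, under stronger assumptions, averaging gives convergence with a prescribed order and with less memory and computation [10]. That work does not compare the numbers of relaxations that the two approaches need. We ask whether adaptivity, memory and computation can reduce this number below what non-adaptive averaging achieves.

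In the smooth case, independent uniform random indices give expected error at most $2pLR^2/N$, by the argument of Nesterov [12]. The standard estimates for the cyclic order lose a further factor of order $p$ or more; see [2], [5], and the worst case studies [6], [16]. The usual estimates for Jacobi averaging and maximal improvement also lose a factor $p$, since each of their steps takes $p$ relaxations. For quadratic $f$, the loss of the cyclic order is known to be only polylogarithmic (Oswald [13], Sun and Hong [15]). The accelerated method of [4] needs full gradients and lies outside the model.

In Section II we reduce the loss to $\log^2p$ for every smooth convex $f$, by averaging along a fixed dyadic pattern. In Section III we prove that every deterministic algorithm of the above form incurs this loss, when $N$ and the dimension are large. The dyadic decomposition is that of the Rademacher–Menshov theorem, and the logarithmic weights of Section III are related to Menshov's examples [7] and to the example in [13]. We also use the resisting oracle of Nemirovski and Yudin [11] and smooth convex interpolation [1], [17].

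## II. A DYADIC AVERAGING SCHEME

For an integer $j\ge1$, let $j'$ be obtained by deleting the last non-zero binary digit of $j$. Thus $j-j'$ is the largest power of 2 that divides $j$; this is the indexing of Fenwick [3]. Let

$$H=\lfloor\log_2p\rfloor+2,\qquad\theta=1/H.$$

**Algorithm 2:** Let $z_0$ be given.

Step 0: Set $k=0$ and $\bar z_0=z_0$.

Step 1: Set $u_0=\bar z_k$ and $j=1$.

Step 2: Find a point $y_j$ in $A_j(u_{j-1})$.

Step 3: Let $u_j=(1-\theta)y_j+\theta u_{j'}$.

Step 4: If $j<p$, let $j=j+1$ and go to Step 2; else, let $\bar z_{k+1}=u_p$, let $k=k+1$ and go to Step 1.

The points $u_{j'}$ need not be stored. Indeed, $i'\ge j'$ whenever $j'<i<j$, so $y_j$ and $u_{j'}$ differ only in blocks $j'+1,\dots,j$. In those blocks $u_{j'}$ agrees with $u_0$. Step 3 therefore multiplies the displacement from $u_0$ in those blocks by $1-\theta$, and it suffices to keep $u_0$ and the current point.

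We use the standard inequality

$$f(x)\ge f(y)+\langle\nabla f(y),x-y\rangle+\frac1{2L}\|\nabla f(x)-\nabla f(y)\|^2.\tag{1}$$

For one sweep of Algorithm 2, write

$$\delta_j=v(u_{j-1})-v(y_j),\qquad\Delta_j=\nabla f(u_j)-\nabla f(u_{j'}),\qquad c_j=\delta_j+\frac\theta{2L}\|\Delta_j\|^2,$$

and let $D=v(u_0)-v(u_p)$.

**Lemma 1:** If Hypothesis 1 is satisfied, then Algorithm 2 is well defined, and every sweep satisfies $\sum_jc_j\le3D$.

*Proof:* Apply (1) with $y=u_j$, once with $x=y_j$ and once with $x=u_{j'}$. Add the results with weights $1-\theta$ and $\theta$, so that the linear terms cancel. By the convexity of the $\varphi_i$,

$$v(u_{j'})-v(u_j)\ge(1-\theta)\big(v(u_{j'})-v(u_{j-1})+\delta_j\big)+\frac\theta{2L}\|\Delta_j\|^2.\tag{2}$$

We claim that if $j-j'=2^a$, then

$$v(u_{j'})-v(u_j)\ge(1-\theta)^{a+1}\sum_{j'<i\le j}c_i.\tag{3}$$

The chain $j-1,(j-1)',(j-1)'',\dots$ reaches $j'$ by steps of lengths $1,2,\dots,2^{a-1}$. By induction on $j$, applying (3) along this chain gives

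$$v(u_{j'})-v(u_{j-1})\ge(1-\theta)^a\sum_{j'<i<j}c_i.$$

Then (2) yields (3). In particular $v(u_j)\le v(u_0)$, so every subproblem has a solution. Finally, add (3) along the chain $p,p',\dots,0$, and use $(1-\theta)^{a+1}\ge(1-1/H)^{H-1}\ge1/3$. □

**Lemma 2:** Suppose that Hypothesis 1 is satisfied. Let $\gamma$ be the vector whose block $j$ is $\nabla_jf(y_j)$. Then

$$\|\nabla f(u_0)-\gamma\|^2\le6H^2LD,\qquad v(u_0)-v(z_*)\le R\|\nabla f(u_0)-\gamma\|+3D.$$

*Proof:* The optimality of $y_j$ means that $y_j^j$ minimizes $\langle\gamma^j,\cdot\rangle+\varphi_j$. Hence

$$\epsilon_j=\langle\gamma^j,u_0^j-y_j^j\rangle+\varphi_j(u_0^j)-\varphi_j(y_j^j)\ge0.$$

Since $u_{j-1}^j=u_0^j$, inequality (1) gives

$$\delta_j\ge\epsilon_j+\frac1{2L}\|\nabla f(y_j)-\nabla f(u_{j-1})\|^2.\tag{4}$$

The difference $\nabla f(y_j)-\nabla f(u_0)$ is the sum of $\nabla f(y_j)-\nabla f(u_{j-1})$ and of the vectors $\Delta_i$ for the non-zero $i$ in the chain $j-1,(j-1)',\dots$. There are at most $H$ terms. Take block $j$, apply the Cauchy–Schwarz inequality and sum over $j$. Each block of each $\Delta_i$ occurs at most once, so

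$$\|\gamma-\nabla f(u_0)\|^2\le H\Big(2L\sum_j\delta_j+\sum_i\|\Delta_i\|^2\Big)\le2LH^2\sum_jc_j.$$

Lemma 1 gives the first assertion. By convexity and the minimizing property of $y_j^j$,

$$v(u_0)-v(z_*)\le\langle\nabla f(u_0)-\gamma,u_0-z_*\rangle+\sum_j\epsilon_j.$$

The second assertion follows, because $\sum_j\epsilon_j\le\sum_j\delta_j\le3D$. □

**Theorem 1:** Assume that Hypothesis 1 is satisfied, let $\{\bar z_k\}$ be generated by Algorithm 2, and let $E_k=v(\bar z_k)-v(z_*)$.

(i) In the smooth case, $E_k\le6H^2LR^2/k$ for every $k\ge1$. If $f$ is also $\sigma$-strongly convex, then $E_k\le\big(1-\sigma/(3H^2L)\big)^kE_0$.

(ii) In general, $E_k\le\epsilon$ whenever $k\ge6\log\max\{1,E_0/\epsilon\}+24H^2LR^2/\epsilon$.

*Proof:* In the smooth case $\gamma=0$, and Lemma 2 gives

$$E_k-E_{k+1}\ge\frac{\|\nabla f(\bar z_k)\|^2}{6H^2L}.$$

Since $\|\nabla f(\bar z_k)\|\ge E_k/R$, each sweep increases $1/E_k$ by at least $1/(6H^2LR^2)$. Under strong convexity, use $\|\nabla f(\bar z_k)\|^2\ge2\sigma E_k$ instead.

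In general, Lemma 2 shows that each sweep has $D\ge E_k/6$ or $D\ge E_k^2/(24H^2LR^2)$. While the error stays above $\epsilon$, there are at most $6\log\max\{1,E_0/\epsilon\}$ sweeps of the first kind and fewer than $24H^2LR^2/\epsilon$ of the second. □

## III. A LOWER BOUND FOR ADAPTIVE SCHEMES

We construct the cost after the algorithm has chosen its indices. The gradient is shifted gradually away from each block before that block is relaxed, and this costs little decrease of $v$. The answers must not reveal the shift, since it depends on indices not yet chosen.

Throughout this section $p\ge8$, and $C$ denotes an absolute constant that may change from line to line. The first lemma describes the shift.

**Lemma 3:** Let $I$ be a finite interval of integers and let $m:I\to\{1,\dots,p\}$. There are probability vectors $\lambda(r)\in E^p$, $r\in I$, such that

$$\lambda_{m(r)}(r)=0,\qquad\lambda_l(r)\le\frac4{3p},\qquad\|\lambda(r)-\lambda(s)\|\le\eta\sqrt{|r-s|},$$

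where $\eta=C/(p\log p)$.

*Proof:* Let $a=\lfloor p/8\rfloor$. Let $\rho_l(r)$ be the distance from $r$ to $m^{-1}(l)$, which is infinite if that set is empty. Put

$$w_l(r)=\min\Big\{1,\frac{\log(1+\rho_l(r))}{\log(1+a)}\Big\}.$$

At most $2a-1$ of the $w_l(r)$ differ from 1, so their sum $S(r)$ lies in $[3p/4,p]$. Let $\lambda(r)=w(r)/S(r)$. The first two properties hold.

Let $h=|r-s|$. If $\min\{\rho_l(r),\rho_l(s)\}=i$, then

$$|w_l(r)-w_l(s)|\le\frac{\log(1+h/(i+1))}{\log(1+a)}.$$

For each $i$ this case occurs for at most four indices $l$, namely $m(r\pm i)$ and $m(s\pm i)$. Therefore

$$\|w(r)-w(s)\|^2\le\frac{4h}{\log^2(1+a)}\int_0^\infty\log^2(1+1/u)\,du\le\frac{Ch}{\log^2p}.$$

Since $|S(r)-S(s)|\le\sqrt p\,\|w(r)-w(s)\|$, we have $\|\lambda(r)-\lambda(s)\|\le(4/p)\|w(r)-w(s)\|$. □

The next lemma is a form of the known interpolation theorem for smooth convex functions [1], [17].

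**Lemma 4:** Let $\{\ell_\alpha\}$ be a compact family of affine functions with gradients $g_\alpha$. Let $K>0$, and suppose that $\|g_\alpha-g_\beta\|^2\le2K\omega$ for all $\alpha,\beta$. The function

$$G(x)=\min_g\max_\alpha\Big\{\ell_\alpha(x)+\frac{\|g-g_\alpha\|^2}{2K}\Big\}$$

is convex and $K$-smooth, and it has the following properties.

(i) $\max_\alpha\ell_\alpha\le G\le\max_\alpha\ell_\alpha+\omega$.

(ii) $\nabla G(x)$ is a convex combination of vectors $g_\alpha$ for which $\ell_\alpha(x)\ge G(x)-\omega$.

(iii) If $\ell_\alpha(x)-\ell_\beta(x)\ge\|g_\alpha-g_\beta\|^2/(2K)$ for every $\beta$, then $G(x)=\ell_\alpha(x)$ and $\nabla G(x)=g_\alpha$.

*Proof:* The substitution $g=K(x-\xi)$ shows that $G$ is a Moreau envelope of the convex function $\max_\alpha\{\ell_\alpha+\|g_\alpha\|^2/(2K)\}$. Hence $G$ is convex and $K$-smooth. Its gradient is the minimizing $g$, which lies in the convex hull of the $g_\alpha$ that attain the inner maximum. This gives (i) and (ii). Under the assumption of (iii), the choice $g=g_\alpha$ gives $G(x)\le\ell_\alpha(x)$. Thus $\ell_\alpha$ touches $G$ from below at $x$. □

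We now associate a function $f$ with any sequence $m(1),\dots,m(N)$. Let $b=p^4$, let $N\ge p^{12}$ be a multiple of $b$, and let $d=2N$. The variable is $x=(x^1,\dots,x^p)$, with $x^l\in E^d$. Let $P_t\in E^d$ have its first $t$ coordinates equal to 1 and the others equal to 0. Define

$$q_l(x)=3\|x^l-P_d\|^2,\qquad q=\max_lq_l,\qquad Q=\Big[-\frac1{16p},\,1+\frac1{16p}\Big]^{pd}.$$

For $e=b,2b,\dots,N$, call $I=\{e-b+1,\dots,e\}$ the *epoch* $e$. Apply Lemma 3 to $I$, and let $J_j=\{r\in I:m(r)=j\}$.

For a probability vector $\mu$ on $I$, let $F^\mu_s=\sum_{r\le s}\mu_r$ for $s\in I$. Write $F^r$ when $\mu$ is the unit mass at $r$. Since $\|F^r-F^s\|^2=|r-s|$, the map $F^r\mapsto\lambda(r)$, $r\in J_j$, is $\eta$-Lipschitz.

Kirszbraun's theorem [8] states that a Lipschitz map from a subset of one Euclidean space into another extends to the whole space with the same constant. Extend our map in this way, and compose the extension with the projection onto the convex hull of $\{\lambda(r):r\in J_j\}$. For every $\mu$ carried by $J_j$ we obtain a probability vector $\lambda(\mu)$, which is $\eta$-Lipschitz in $F^\mu$ and satisfies $\lambda_j(\mu)=0$ and $\lambda_l(\mu)\le4/(3p)$. These choices are made by a fixed rule from the indices of the epoch alone.

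For each non-empty $J_j$ and each $\mu$ carried by $J_j$, define the affine function

$$\begin{aligned}\ell_\mu(x)={}&3(d-e)+3b+\sum_r\mu_r\Big(e-r-16b\sum_{l\ne j}x^l_{r+1}\Big)\\&+\frac12\sum_{s\in I}F^\mu_s(1-F^\mu_s)-6\sum_l\lambda_l(\mu)\sum_{s>e}x^l_s.\end{aligned}\tag{5}$$

We say that $\ell_\mu$ *belongs to* $j$. It does not depend on $x^j$.

We record two upper bounds. Note that

$$q_l(x)=3(d-e)-6\sum_{s>e}x_s^l+3\|x^l-P_e\|^2.$$

On $Q$ the term $-16b\sum_{l\ne j}x^l_{r+1}$ is at most $b$, and it is at most $-15b$ if one of its variables equals 1. The term involving $F^\mu$ is at most $b/8$. Hence, on $Q$,

$$\ell_\mu(x)\le q(x)+6b-3\sum_l\lambda_l(\mu)\|x^l-P_e\|^2,\tag{6}$$

$$\ell_\mu(x)\le q(x)-10b\quad\text{if }x^i=P_t\text{ for some }i\ne j\text{ and some }t>e.\tag{7}$$

We also need to compare gradients. Let $\mu$ be carried by $J_j$, let $\nu$ be carried by $J_l$, and let $t\in J_j$. Put $W=\sum_r\nu_r|r-t|$, which equals $\|F^\nu-F^t\|_1$. With $K=C(pb^2+N\eta^2)$ and $C$ large enough,

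$$\|\nabla\ell_\mu-\nabla\ell_\nu\|^2\le\begin{cases}K\|F^\mu-F^\nu\|^2,&l=j,\\K\big(\|F^\mu-F^t\|^2+W\big),&l\ne j.\end{cases}\tag{8}$$

To verify (8), note that the last term of (5) changes the gradient by at most $6\sqrt d\,\|\lambda(\mu)-\lambda(\nu)\|$.

- If $l=j$, use the Lipschitz property of $\lambda$. The terms with coefficient $16b$ change the gradient by at most $16b\sqrt p\,\|\mu-\nu\|$, and $\|\mu-\nu\|\le2\|F^\mu-F^\nu\|$.
- If $l\ne j$, those terms change it by at most $32b\sqrt p$, and $W\ge1$. Choose $r\in J_l$ nearest to $t$. Then $|r-t|\le W$ and $\|F^\nu-F^t\|^2\le W$. Passing through $\lambda(r)$ gives $\|\lambda(\nu)-\lambda(t)\|\le3\eta\sqrt W$, while $\|\lambda(\mu)-\lambda(t)\|\le\eta\|F^\mu-F^t\|$.

The right side of (8) is at most $2Kb$. Let $G_e$ be the function obtained from Lemma 4 for all the functions (5) of epoch $e$, with this $K$ and with $\omega=b$.

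List $q_1,\dots,q_p,G_b,\dots,G_N$ as a family $\{\psi_\alpha\}$, and define

$$g(x)=\max_\pi\Big\{\sum_\alpha\pi_\alpha\psi_\alpha(x)-\frac b4\|\pi\|^2\Big\},$$

where $\pi$ ranges over probability vectors. The maximizer $\pi(x)$ is the projection of $2\psi(x)/b$ onto the simplex. Thus $g$ is convex, $\nabla g=\sum_\alpha\pi_\alpha\nabla\psi_\alpha$, and

$$\max\psi-\frac b4\le g\le\max\psi,\qquad\pi_\alpha>0\ \Longrightarrow\ \psi_\alpha>\max\psi-\frac b2.\tag{9}$$

Finally, define $\chi:E^1\to E^1$ by $\chi(0)=0$ and $\chi'(s)=\max\{0,1-8p\operatorname{dist}(s,[0,1])\}$. Applied to each coordinate, $\chi$ maps the whole space into $Q$. Put

$$f(x)=g(\chi(x))+68pb\operatorname{dist}^2\big(x,[0,1]^{pd}\big).\tag{10}$$

**Lemma 5:** The function $f$ is convex and $CN/(p\log p)^2$-smooth. Moreover:

(i) $g\ge-b/4$, $f(0)\le7N$, and $f(P_d,\dots,P_d)\le0$;

(ii) $f(x)\ge2N$ if $x^l_s=0$ for all $l$ and all $s>N$.

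*Proof:* We first count the functions that can have positive weight near a point $x$ of $Q$. If $G_e(x)\ge q(x)-b/2$, then Lemma 4(i) and (6) provide a vector $\lambda=\lambda(\mu)$ with

$$\sum_l\lambda_l\|x^l-P_e\|^2\le5b/2.$$

Suppose that this also holds for an epoch $\tilde e$ and a vector $\tilde\lambda$. All weights are at most $4/(3p)$, so $\sum_l\min\{\lambda_l,\tilde\lambda_l\}\ge2/3$. Also

$$|e-\tilde e|=\|P_e-P_{\tilde e}\|^2\le2\|x^l-P_e\|^2+2\|x^l-P_{\tilde e}\|^2.$$

Multiplying by $\min\{\lambda_l,\tilde\lambda_l\}$ and summing gives $|e-\tilde e|\le15b$. By (9) and continuity, a fixed set of at most $p+16$ functions $\psi_\alpha$ carries all the weight near $x$.

On $Q$ we have $\|\nabla\psi_\alpha\|^2\le C(N+pb^2)\le CN$. Since projection is non-expansive, $\nabla g$ is locally Lipschitz on $Q$ with constant

$$6+K+\frac{CpN}b\le\frac{CN}{(p\log p)^2}.$$

Here we used $pb^2=p^9\le N/p^3$ and $\log^2p\le p$. As $Q$ is convex, the same constant holds throughout $Q$.

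Every partial derivative of $g$ on $Q$ is at most $17b$ in absolute value. For $|c|\le17b$, the function

$$s\mapsto c\chi(s)+68pb\operatorname{dist}^2(s,[0,1])$$

has a non-decreasing derivative, because $8p|c|\le136pb$. Writing $g$ on $Q$ as the supremum of its tangent planes therefore expresses $f$ as a supremum of convex functions. Differentiating (10) shows that $\nabla f$ has the Lipschitz constant above, increased by at most $272pb$. This term is absorbed in $C$.

For (i), use $q\ge0$ and (9). At $0$, inequality (6) gives $f(0)\le3d+7b\le7N$. At $(P_d,\dots,P_d)$ we have $q=0$, and every $G_e$ is negative by (7). In case (ii), $q(\chi(x))\ge3N$. □

Say that $x$ is *of type* $t$, where $1\le t\le N$, if $x^{m(t)}=P_t$ and $x^l_s=0$ for all $l$ and all $s>t$.

**Lemma 6:** If $x$ is of type $t$, then $\nabla_{m(t)}f(x)=0$, and $f(x)$ is determined by $x$ and $m(1),\dots,m(t)$.

*Proof:* The point $\chi(x)$ is also of type $t$, and the distance term in (10) has zero gradient in block $m(t)$. It therefore suffices to prove both assertions for $g$ at a point $x\in Q$. Let $j=m(t)$, and let $e$ be the epoch that contains $t$.

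*The current epoch.* The last term of (5) vanishes at $x$. Let $\mu$ maximize $\ell_\mu(x)$ among the vectors carried by $J_j$. This objective is an affine function of $F^\mu$ minus $\|F^\mu\|^2/2$. Hence

$$\ell_\mu(x)-\ell_\nu(x)\ge\tfrac12\|F^\mu-F^\nu\|^2\quad\text{for }\nu\text{ carried by }J_j.\tag{11}$$

Moving all the mass after $t$ to $t$ increases the first sum in (5) by $\sum_{s\ge t}(1-F_s^\mu)$, and decreases the term involving $F^\mu$ by at most half that amount. So $\mu$ has no mass after $t$, and $\ell_\mu(x)$ depends only on $x$ and the indices up to $t$.

Write $\ell_t$ for the function associated with the unit mass at $t$, so that

$$\ell_t(x)=3(d-e)+3b+e-t.$$

Let $\nu$ be carried by $J_l$, with $l\ne j$. For $r>t$, the bracket in (5) equals $(e-t)-(r-t)$. For $r<t$ it contains the variable $x^j_{r+1}=1$, so it is at most $e-r-15b\le(e-t)-(t-r)$. Furthermore,

$$\sum_{s\in I}F^\nu_s(1-F^\nu_s)\le\sum_{s<t}F^\nu_s+\sum_{s\ge t}(1-F_s^\nu)=W.$$

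Thus $\ell_\nu(x)\le\ell_t(x)-W/2$. Together with (11) for the unit mass at $t$, this gives

$$\ell_\mu(x)-\ell_\nu(x)\ge\tfrac12\big(\|F^\mu-F^t\|^2+W\big).\tag{12}$$

By (8), (11), (12) and Lemma 4(iii), we have $G_e(x)=\ell_\mu(x)$ and $\nabla_jG_e(x)=0$.

*Later epochs.* If $\tilde e>e$, every variable occurring in the functions (5) of epoch $\tilde e$ vanishes at $x$. Hence

$$G_{\tilde e}(x)\le3(d-\tilde e)+41b/8\le3(d-e)+17b/8<G_e(x)-b/2.$$

By (9), these functions have zero weight and can be omitted when computing $g(x)$.

*Earlier epochs.* If $\tilde e<e$, the function $G_{\tilde e}$ is determined by the indices before $t$. If its weight is positive, then $G_{\tilde e}(x)>q(x)-b/2$. By Lemma 4(ii), its gradient is then a combination of gradients of affine functions whose values exceed $q(x)-3b/2$. By (7), all of them belong to $j$. Hence $\nabla_jG_{\tilde e}(x)=0$.

*The functions $q_l$.* Only $q_j$ depends on $x^j$. Its weight is zero, because

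$$G_e(x)-q_j(x)\ge\ell_t(x)-3(d-t)=3b-2(e-t)>b.$$

Both assertions follow. □

The minimizers supplied by Lemma 6 need not be unique. The next lemma will make them unique without disclosing later indices.

**Lemma 7:** Let $c,y_1,\dots,y_N$ be points of $E^n$, and let $\Phi_j(z)=\sum_{l\ne j}\|z^l-c^l\|^2$. Suppose that, for every $t$ and with $j=m(t)$,

$$\|y_t^j-c^j\|^2\le d,\qquad\|y_t^l-c^l\|^2\ge\|y_t^j-c^j\|^2+1\quad(l\ne j).$$

Suppose also that $y_s$ and $y_t$ differ outside block $j$ whenever $s\ne t$ and $m(s)=m(t)=j$. Then there is a strongly convex, $25d$-smooth function $U$ such that

$$U(c)=0,\qquad\nabla U(c)=0,\qquad U(y_t)=\Phi_{m(t)}(y_t),\qquad\nabla_{m(t)}U(y_t)=0.$$

*Proof:* Let $T_t$ be the tangent plane of $\Phi_{m(t)}$ at $y_t$. Put $y_0=c$ and $T_0=0$. We claim that

$$T_t(y_t)-T_s(y_t)>\frac{\|\nabla T_t-\nabla T_s\|^2}{48d}\qquad(s\ne t).\tag{13}$$

If one index is 0 and the other is $r$, the left side is $\Phi_{m(r)}(y_r)>0$, and the numerator on the right is four times that number.

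Otherwise let $j=m(t)$ and $l=m(s)$. The left side equals $\alpha+\beta$, where

$$\alpha=\|y_t^l-c^l\|^2-\|y_t^j-c^j\|^2,\qquad\beta=\sum_{i\ne l}\|y_t^i-y_s^i\|^2.$$

If $l=j$, then $\alpha=0$ and $\beta>0$. If $l\ne j$, then $\alpha\ge1$ and

$$\|\nabla\Phi_j(y_t)-\nabla\Phi_l(y_t)\|^2\le4(\alpha+2d)\le12d\alpha.$$

In both cases $\|\nabla\Phi_l(y_t)-\nabla\Phi_l(y_s)\|^2=4\beta$. So the numerator in (13) is at most $24d(\alpha+\beta)$, and the claim follows.

There are finitely many inequalities (13), and they are strict. For small $\sigma\in(0,1]$ they remain true when each $T_t$ is replaced by the tangent plane at $y_t$ of $T_t-\sigma\|\cdot-c\|^2/2$. Apply Lemma 4(iii) to these planes with $K=24d$, and add $\sigma\|\cdot-c\|^2/2$ to the resulting function. The sum $U$ has the value and the gradient of $T_t$ at every $y_t$. □

**Theorem 2:** There is an absolute constant $c_0>0$ with the following property. Let $p\ge8$, $N\ge p^{12}$, $L>0$, $R>0$ and $z_0=0$, and let every block have dimension at least $7N$. For every choice of rules in Algorithm 1, there is a strictly convex cost $v$ that satisfies Hypothesis 1 in the smooth case and for which

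$$v(\hat z)-v(z_*)\ge c_0\,p\log^2p\;\frac{LR^2}N.$$

*Proof:* Round $N$ up to a multiple of $b$. This at most doubles $N$, and leaves the blocks with dimension at least $3N+1$.

A subproblem is determined by its index and by the blocks held fixed. For a strictly convex cost, repeating a subproblem gives no new information. We may therefore assume that the algorithm poses $N$ distinct subproblems.

We choose orthonormal vectors $a_{l,1},\dots,a_{l,d}$ in each block $l$ as the algorithm runs. After $z_t$ has been chosen, take $a_{l,t}$ orthogonal to $z_1^l,\dots,z_t^l$ and to the earlier vectors of that block. After $\hat z$ has been chosen, take the remaining vectors orthogonal to every $z_t^l$ and to $\hat z^l$. The dimension permits these choices.

Let $x(z)$ have coordinates $\langle a_{l,s},z^l\rangle$, let $z_\perp$ be the component of $z$ orthogonal to all the chosen vectors, and let $c^l=\sum_{s=1}^da_{l,s}$.

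At iteration $t$, with $j=m(t)$, return the point $y_t$ obtained from $z_t$ by replacing block $j$ with $\sum_{s\le t}a_{j,s}$. Return also the value

$$f(x(y_t))+\tfrac12\|(y_t)_\perp\|^2+\frac{\Phi_j(y_t)}{pd^2}.\tag{14}$$

This number can be computed at time $t$. Indeed, $x(y_t)$ is known and is of type $t$, so Lemma 6 determines the first term without reference to later indices. The other two terms depend only on $x(y_t)$ and the norms of the blocks of $y_t$.

When the algorithm has stopped, the sequence $m$ defines $f$. We have $\|y_t^j-c^j\|^2=d-t$. For $l\ne j$, the vector $y_t^l$ is orthogonal to $a_{l,t},\dots,a_{l,d}$, so $\|y_t^l-c^l\|^2\ge d-t+1$. Thus Lemma 7 applies. Put

$$v(z)=f(x(z))+\tfrac12\|z_\perp\|^2+\frac{U(z)}{pd^2}.$$

This function is strictly convex and $L_0$-smooth, with $L_0=CN/(p\log p)^2$. By Lemmas 6 and 7, $\nabla_{m(t)}v(y_t)=0$ and $v(y_t)$ equals (14). Hence $y_t$ is the unique point of $A_{m(t)}(z_t)$, and the run just described is the run of the algorithm on $v$.

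Since $U\ge0$ and $U(c)=0$, Lemma 5 gives $v(\hat z)\ge2N$ and $v(c)\le0$. The error is therefore at least $2N$.

Also $U(0)\le25d\|c\|^2/2\le13pd^2$, so $v(0)\le8N$. By (10) and Lemma 5(i), every $z$ with $v(z)\le v(0)$ satisfies

$$\operatorname{dist}^2\big(x(z),[0,1]^{pd}\big)+\|z_\perp\|^2\le18N.$$

The level set thus has diameter at most $R_0=C\sqrt{pN}$.

Finally, replace $v(z)$ by $\dfrac{LR^2}{L_0R_0^2}\,v(R_0z/R)$, and apply the construction to the correspondingly rescaled algorithm. The new cost has constants $L$ and $R$. Its error is at least

$$\frac{2NLR^2}{L_0R_0^2}\ge c_0\,p\log^2p\;\frac{LR^2}N.\qquad\square$$

Theorems 1 and 2 together determine the optimal rate.

**Corollary 1:** Let $p\ge8$ and $N\ge p^{12}$, and let every block have dimension at least $7N$. In the smooth case of Hypothesis 1, the smallest worst case error attainable by Algorithm 1 lies between two absolute constant multiples of

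$$p\log^2p\;\frac{LR^2}N.$$

Algorithm 2, stopped after $\lfloor N/p\rfloor$ sweeps, attains this order.

The scheme of [10] also evaluates $v$ at averaged points, but its order is prescribed. The construction covers such schemes as well.

**Corollary 2:** Let $p\ge8$ and $N\ge p^{12}$. Suppose that the order $m$ in Algorithm 1 is fixed in advance, and allow the algorithm $M$ additional evaluations of $v$ at arbitrary points. If every block has dimension at least $7N+M$, then the bound of Theorem 2 holds for some smooth convex cost satisfying Hypothesis 1 and some choice of the points $y_t\in A_{m(t)}(z_t)$.

*Proof:* The function $f$ is now known before the run. Omit $U$, and choose each $a_{l,s}$ orthogonal also to block $l$ of every point evaluated earlier. Each evaluation is then determined when it is requested. The rest of the proof of Theorem 2 is unchanged. □

## IV. CONCLUSION

For smooth convex costs, in the range of Corollary 1, adaptivity, memory and computation improve the worst case of deterministic relaxation by at most a constant factor over a fixed averaging rule. Randomization does more: independent uniform indices remove the factor $\log^2p$.

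Averaging helps because of inequality (2). When the gradient changes substantially over a group of relaxations, moving slightly back towards the start of the group lowers the cost below the corresponding average of the two values. The dyadic groups collect this gain at every scale. The weights of Lemma 3 show that no deterministic rule can avoid paying for those scales.

The upper bound holds in every dimension and allows convex constraints on the blocks. The lower bound is more restricted. It needs large blocks and $N\ge p^{12}$, an exponent that we have not tried to reduce. It concerns the class defined by the Lipschitz constant of the full gradient, and it does not show that the linear rate in Theorem 1(i) is optimal. It also leaves open the case of algorithms that both adapt their order and evaluate the cost at points other than the solutions of their subproblems.
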